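# Acceleration While Sensing: Optimal Rates of Over-the-Air Federated Learning for Convex Interpolating Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated learning (OTA-FL) with integrated sensing, devices collect samples during training, so the training loss keeps changing. On a fixed dataset, momentum improves the rate of gradient descent from $T^{-1}$ to $T^{-2}$. We ask how much of this gain survives when the dataset grows. We consider smooth convex sample losses that one model fits exactly, and protocols that aggregate one weighted gradient at one broadcast model per round. Performance is the loss on the accumulated data, averaged over the second half of the $T$ rounds, in the worst case over data and dimension. For constant-rate sensing and an ideal channel, the optimal rate is $\Theta(T^{-4/3})$ for arbitrary data, whereas gradient descent and the standard Nesterov method are both $\Omega(T^{-1})$. For independent stationary data arriving $D$ samples per round, it is $\Theta(T^{-2}+D^{-1/2}T^{-3/2})$. For arbitrary data and any schedule whose heaviest sensing is not confined to the last quarter of training, it is $\Theta(1/(\nu T))$, where $\nu$ is an explicit coherence time of the dataset. Zero-mean Gaussian aggregation error of mean square $\sigma^2=O(T)$ adds $\Theta(\sigma/\sqrt T)$ to each rate. One algorithm attains all these rates. It limits the memory of the momentum and gives extra weight to the newest samples.**

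***Index Terms*—Federated learning, over-the-air computation, sensing, acceleration, minimax rates.**

## I. Introduction

Edge devices often acquire their data while a model is being trained. Liang et al. [1] model this through *over-the-air federated learning (OTA-FL)* with *integrated sensing, communication and computation (ISCC)*. In each round, the devices add fresh samples to their datasets, compute gradients on everything they hold, and aggregate these gradients over the air. The server then takes a plain gradient step, as in *federated stochastic gradient descent (FedSGD)*.

Each round costs a pass over the data and an uplink transmission, so the number of rounds drives both latency and energy. For convex losses on a fixed dataset, the standard way to reduce it is Nesterov's momentum [2]. Momentum relies on old gradients, however, and under sensing those gradients belong to a dataset that has since changed. This paper determines how much acceleration remains possible.

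### A. Related Work

The authors in [1] and [3] bounded the time-averaged squared gradient norm on the accumulated dataset for smooth, possibly nonconvex losses. Their bounds have a leading term of order $1/T$ and a penalty that depends on the ratio of fresh to stored samples. Sensing noise was studied in [4], and sample weighting for federated data streams in [5].

A second line of work tracks a changing objective. The paper [6] gave upper and lower bounds on the tracking error of first-order methods for time-varying functions. For strongly convex losses, the work [7] showed that gradient descent tracks the minimizer of the accumulated loss with error $O(1/t)$. Under strong convexity as well, the authors in [8] studied how many single-sample gradients are needed to minimize every prefix of a finite sum.

A third line assumes *interpolation*, meaning that one model fits all samples. Continual linear regression without replay then has optimal rate $1/T$ under random task order [9]. Building on [10] and [11], Woodworth and Srebro [12] showed that $T$ fresh minibatches with $S$ samples in total give the optimal population loss $\Theta(T^{-2}+S^{-1})$. This is the closest result to ours. It concerns independent samples and a fixed objective, and it does not determine how well the accumulated data can be fitted.

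### B. Motivation and Contribution

We keep the accumulated loss and the time-averaged viewpoint of [1], and we optimize over the update rule. We add two assumptions. The first is convexity, without which gradient descent is already optimal on a fixed dataset [13]. The second is interpolation, the usual idealization of a model with more parameters than samples. To our knowledge, the best previous guarantee for arbitrary data in this setting was the $O(1/T)$ rate of gradient descent. Our contributions are the following.

- **Accelerated algorithm:** We give a momentum method with the same gradient evaluations and uplink use per round as FedSGD. We analyze it for every sensing schedule and for zero-mean Gaussian aggregation error.
- **Optimal rates:** We prove lower bounds for all randomized protocols that evaluate gradients at one broadcast model per round. For constant-rate sensing they match the upper bounds up to absolute constants, as Table I shows.
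- **Effect of the schedule:** For arbitrary data, we show that one number, the coherence time of the dataset, determines the optimal rate. The only exception is a surge of sensing confined to the last quarter of training.

**TABLE I.** Worst-case average training loss on an ideal channel

| Protocol | Constant rate, arbitrary data | One i.i.d. sample per round | Fixed dataset [2] |
|---|---|---|---|
| FedSGD | $\Theta(T^{-1})$ | $\Theta(T^{-1})$ | $\Theta(T^{-1})$ |
| Standard Nesterov | $\Omega(T^{-1})$ | $\Omega(T^{-1})$ | $\Theta(T^{-2})$ |
| Optimal | $\Theta(T^{-4/3})$ | $\Theta(T^{-3/2})$ | $\Theta(T^{-2})$ |

Section II sets up the model, and Section III analyzes the algorithm. Section IV establishes the optimal rates. Section V treats benchmarks and design consequences, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean norm and $(a)_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

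## II. System Model

### A. Sensing Model

An edge server and a set of devices train a model in $\mathbb R^q$ for $T$ rounds, where $T$ is a multiple of 4. In round $t$, the devices together sense $D_t\ge0$ samples, with $D_1\ge1$. This schedule is fixed in advance. Put $S_0=0$, $S_t=S_{t-1}+D_t$ and $\delta_t=D_t/S_t$.

Let $\ell_i$ be the loss of the $i$-th sensed sample. Let $f_t$ be the mean loss of the batch sensed in round $t$, with $f_t=0$ for an empty batch. With $F_0=0$, the accumulated loss is

$$F_t=\frac1{S_t}\sum_{i\le S_t}\ell_i=(1-\delta_t)F_{t-1}+\delta_tf_t. \tag{1}$$

This is the decomposition behind [1, Lemma 1].

*Definition 1 (Coherence Time):* The coherence time of the dataset in round $t$ is

$$n_t=\max\{n\in\{1,\dots,t\}:\ S_t-S_{t-n}\le S_t/n^2\}. \tag{2}$$

We also set

$$\nu=\min_{T/2<t\le T}n_t,\qquad \nu'=\min_{T/2<t\le 3T/4}n_t .$$

The inequality in (2) holds for every $n\le n_t$, and $n_t<t$ when $t\ge2$. Hence $1\le\nu\le\nu'\le T/2$. For *constant-rate sensing*, $D_t=D$, we have $n_t=\lfloor t^{1/3}\rfloor$.

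### B. Communication and Computation Model

A *protocol* performs three steps in round $t$.

1. **Broadcast:** The server sends a point $w_t$ and specifies weights $\alpha_{t,i}\ge0$ with $\sum_{i\le S_t}\alpha_{t,i}\le3$. The constant 3 only fixes the scale of the signal.
2. **Aggregation:** After sensing, each device transmits the weighted sum of its sample gradients using channel inversion. The server receives
$$g_t=\sum_{i\le S_t}\alpha_{t,i}\nabla\ell_i(w_t)+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N\Big(0,\frac{\sigma^2}{q}I\Big). \tag{3}$$
The errors are independent of each other and of the data. The channel is *ideal* if $\sigma=0$.
3. **Output:** The server announces a model $\hat w_t$.

All choices may be randomized and may depend on the signals received so far. FedSGD uses $\alpha_{t,i}=1/S_t$ and $w_{t+1}=w_t-\eta g_t$. As in [1], a round requires at most one gradient per stored sample. Multiple local steps are outside this model.

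### C. Assumptions and Performance Metric

*Assumption 1 (Smooth Convex Interpolation):* Each $\ell_i$ is nonnegative and convex, and has an $L$-Lipschitz gradient. There is a point $w^*$ with $\|w^*\|\le R$ and $\ell_i(w^*)=0$ for all $i$.

We speak of *arbitrary data* when nothing more is assumed. Nonnegativity and smoothness imply that every average $f$ of sample losses satisfies

$$\|\nabla f(w)\|^2\le2Lf(w). \tag{4}$$

*Assumption 2 (Stationary Data):* Sensing has constant rate $D$, the samples are independent, and the batches are identically distributed. The point $w^*$ is deterministic. We write $\bar F=\mathbb Ef_t$ for the population loss.

Assumption 2 allows different devices to have different distributions. Our metric is the *average training loss*

$$\mathcal E=\frac2T\sum_{T/2<t\le T}\mathbb EF_t(\hat w_t). \tag{5}$$

By (4), $2L\mathcal E$ bounds the average squared gradient norm over these rounds. We omit the first half because Lemma 2 below forces a loss of order $LR^2$ in round 1, which would hide any rate faster than $1/T$.

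## III. Algorithm Design and Convergence Analysis

### A. Algorithm Design

The algorithm takes a step size $\eta$ and a sequence of *memories* $m_t\ge1$. Roughly, $m_t$ is the number of rounds over which momentum persists.

> **Algorithm 1: Accelerated OTA-FL with sensing**
>
> Set $x_0=z_0=0$. For $t=1,\dots,T$:
>
> 1. Set $\beta_t=24(m_t-1)\delta_t$ and broadcast $w_t=x_{t-1}+(z_{t-1}-x_{t-1})/m_t$.
> 2. Aggregate $g_t=\nabla F_t(w_t)+\beta_t\nabla f_t(w_t)+\varepsilon_t$.
> 3. Set $x_t=w_t-\eta g_t$ and $z_t=z_{t-1}-\eta m_tg_t$. Output $\hat w_t=w_t$.

The choice $m_t\equiv1$ gives FedSGD. The three-sequence recursion is the standard accelerated one [2], [10]. That slowly growing momentum makes the weighted losses summable is known for a fixed objective [14], [15]. The new ingredients are the weight $\beta_t$ on the fresh batch and the limit on $m_t$ derived below.

### B. Convergence Analysis

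In the proofs we take $L=1$, which amounts to dividing the losses and $\sigma$ by $L$ and multiplying $\eta$ by $L$. For $m\ge1$ and $\omega\in[1,2]$, define

$$B(m,\omega)=m(m-1)+\omega(m-1)^2,\qquad A(m,\omega)=B(m,\omega)+\tfrac34m .$$

Then $B\le3m(m-1)$ and $\frac34m^2\le A\le3m^2$. Moreover $0\le\partial B/\partial m\le6m-5$, so

$$B(m',\omega)\le B(m,\omega)+m/4\quad\text{whenever } 1\le m'\le m+1/24. \tag{6}$$

The first lemma is a deterministic statement about one round.

*Lemma 1:* Write $(x,z)$ and $(x',z')$ for the states before and after a round, and omit the round index elsewhere. Put $v=z-x$ and $v'=z'-x'$. Let $\eta\le1/12$ and $\omega\in[1,2]$. Let $H$ be convex with a 2-Lipschitz gradient and $H(w^*)=0$. Set $e=g-\nabla H(w)$ and $p=m(w-w^*)+B(w-x)$. Then

$$\begin{aligned}
&\tfrac12\|z'-w^*\|^2+\tfrac\omega2\|v'\|^2+\eta AH(x')+\tfrac{\eta m}4H(w)\\
&\quad\le\tfrac12\|z-w^*\|^2+\tfrac12\big(\omega-\tfrac1m\big)\|v\|^2+\eta BH(x)-\eta\langle e,p\rangle+3\eta^2m^2\|e\|^2 .
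\end{aligned}\tag{7}$$

*Proof:* The proof is in Appendix A. □

*Theorem 1 (Arbitrary Data):* Let Assumption 1 hold and let $0<\eta\le1/(80L)$. Suppose that $m_0=1$ and $1\le m_t\le m_{t-1}+1/24$, and that every interval $I$ of rounds satisfies

$$\sum_{t\in I}m_t\beta_t\le1+\sum_{t\in I}\frac1{m_t}. \tag{8}$$

Then

$$\sum_{t=1}^Tm_t\,\mathbb EF_t(w_t)+3m_T^2\,\mathbb EF_T(x_T)\le\frac{2R^2}\eta+12\eta\sigma^2\sum_{t=1}^Tm_t^2. \tag{9}$$

*Proof:* The proof is in Appendix B. □

Condition (8) gives $\beta_t\le2$, so the weights are allowed in (3). It also has a simple meaning. Fresh data feed energy into the momentum at a rate of order $m_t^2\delta_t$, and friction removes it at rate $1/m_t$. Under steady sensing, the memory can therefore be as long as about $\delta_t^{-1/3}$. For constant-rate sensing, $m_t=1+t^{1/3}/48$ satisfies all the conditions on the memories without knowledge of $T$.

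Stationary data permit a longer memory.

*Theorem 2 (Stationary Data):* Let Assumptions 1 and 2 hold, let $0<\eta\le1/(80L)$, and take $m_t=1+\frac1{24}\min\{t,\sqrt{S_t}\}$. Then $\beta_t=\min\{1,\sqrt{D/t}\}$, and

$$\sum_{t=1}^Tm_t\,\mathbb E\Big[F_t(w_t)+\frac{\beta_t}2\bar F(w_t)\Big]\le\frac{3R^2}\eta+12\eta\sigma^2\sum_{t=1}^Tm_t^2. \tag{10}$$

*Proof:* The proof is in Appendix C. It bounds the gradient variance by the loss, as in [11] and [12]. □

## IV. Problem Formulation and Optimal Rates

### A. Problem Formulation

Fix $L$, $R$, $\sigma$, $T$ and the schedule, all of which the protocol may know. We seek

$$\mathcal E^*_{\rm arb}=\inf_{\text{protocol}}\ \sup_{q,\ \text{data}}\ \mathcal E ,$$

where the data satisfy Assumption 1. The quantity $\mathcal E^*_{\rm sta}$ is defined in the same way, with the supremum over distributions that also satisfy Assumption 2.

### B. Hard Instances

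The obstacle to acceleration is that a small batch can take a long time to absorb. In our construction, the old samples impose a chain of constraints that the current model already satisfies. Their gradients vanish, so the chain is invisible. A fresh sample then pulls on one end, and the protocol can discover only one link per round.

Chain functions are classical [2]. Hiding them from randomized algorithms through random directions and flat regions follows [16]. What we add is a chain that lies dormant in the old data, attached so that a batch of weight $n^{-2}$ causes a loss of order $n^{-2}$ for $n$ rounds.

Give each sample $i$ a label set $J_i\subseteq\{1,\dots,k\}$. Let $\tau_j$ be the first round in which label $j$ is sensed, with $\tau_j=\infty$ if there is none. Let $\pi_{j,t}$ be the fraction of the first $S_t$ samples that carry label $j$.

*Lemma 2:* For all $k,n\ge1$, there is a random family of losses $(\ell_J)_{J\subseteq\{1,\dots,k\}}$ that satisfies Assumption 1, in a dimension polynomial in $k$, $n$ and $T$, with the following property. Fix any protocol and any labels, and give sample $i$ the loss $\ell_{J_i}$. With probability at least $1/2$, for all $t\le T$,

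$$F_t(\hat w_t)\ge\frac{LR^2}{1088\,k}\sum_{j:\ t<\tau_j+n}\min\{\pi_{j,t},\,n^{-2}\}. \tag{11}$$

This holds even if the server learns the exact value and gradient of every sensed sample at $w_t$.

*Proof:* The proof is in Appendix D. □

The effect of channel noise follows from a standard testing argument.

*Lemma 3:* If $0<\sigma\le LR\sqrt T$, then for every protocol there is an instance with identical samples on which $\mathcal E\ge\sigma R/(48\sqrt T)$.

*Proof:* Give every sample the loss $\frac\mu2\|w-w^*\|^2$, where $\mu=\sigma/(6R\sqrt T)$ and $w^*$ is uniform on $\{\pm R/\sqrt q\}^q$. Flipping one sign of $w^*$ shifts the conditional mean of each $g_t$ by at most $6\mu R/\sqrt q$. The two laws of the transcript therefore have relative entropy at most $18T\mu^2R^2/\sigma^2=1/2$.

By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. Hence $\mathbb E\|\hat w_t-w^*\|^2\ge R^2/4$ for all $t\le T$, and some $w^*$ gives $\mathcal E\ge\mu R^2/8$. □

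### C. Arbitrary Data

*Theorem 3:* Let $\sigma\le LR\sqrt T$. For every sensing schedule,

$$c\Big(\frac{LR^2}{\nu'T}+\frac{\sigma R}{\sqrt T}\Big)\le\mathcal E^*_{\rm arb}\le C\Big(\frac{LR^2}{\nu T}+\frac{\sigma R}{\sqrt T}\Big). \tag{12}$$

Algorithm 1 attains the upper bound. The two bounds match whenever $\nu'\asymp\nu$.

*Proof:* *1) Upper bound.* Put $t_0=T/2+1$ and

$$m_t=1+\tfrac1{48}\min\{(t-t_0+\nu)_+,\ \nu\}. \tag{13}$$

For $t_0\le t\le T$, we have

$$\sum_{s=t-\nu+1}^{t}\delta_s\le\frac4{3\nu^2}.$$

This is trivial if $\nu=1$. Otherwise, the sum is at most $(S_t-S_{t-\nu})/S_{t-\nu}\le1/(\nu^2-1)$ by (2).

Now $m_t\le\frac{49}{48}\nu$ and $\beta_t\le\nu\delta_t/2$. Thus $m_t\beta_t$ sums to at most $0.7$ over any $\nu$ consecutive rounds in $(t_0-\nu,T]$, and it vanishes in earlier rounds. Every interval $I$ therefore satisfies

$$\sum_{t\in I}m_t\beta_t\le0.7\Big(1+\frac{|I|}\nu\Big)\le1+\sum_{t\in I}\frac1{m_t},$$

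which is (8). Since $m_t\ge\nu/48$ for $t\ge t_0$, Theorem 1 gives

$$\mathcal E\le C\Big(\frac{R^2}{\eta\nu T}+\eta\nu\sigma^2\Big).$$

Take $\eta=\min\{1/(80L),\,R/(\sigma\nu\sqrt T)\}$.

*2) Lower bound.* Choose $s\in(T/2,3T/4]$ with $n_s=\nu'$, and put $b=n_s+1$. By maximality in (2), $S_s-S_{s-b}>S_s/b^2$. Apply Lemma 2 with $k=1$ and $n=2b$, and label exactly the samples sensed after round $s-b$. Then $\tau_1>s-b$, and $\pi_{1,t}>b^{-2}$ for all $t\ge s$. With probability at least $1/2$,

$$F_t(\hat w_t)\ge cLR^2/b^2\qquad\text{for } s\le t\le\min\{s+b,T\}. \tag{14}$$

Because $b\le T/2+1$, this range contains at least $b/2$ rounds. Averaging over the random family shows that one realization has $\mathcal E\ge cLR^2/(\nu'T)$. The larger of this bound and that of Lemma 3 is at least half their sum. □

*Corollary 1 (Constant-Rate Sensing):* If $D_t=D$ and $\sigma\le LR\sqrt T$, then

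$$\mathcal E^*_{\rm arb}\asymp\frac{LR^2}{T^{4/3}}+\frac{\sigma R}{\sqrt T}.$$

Moreover, every protocol has an instance on which, with probability at least $1/2$, the loss is at least $cLR^2T^{-4/3}$ in *every* round of the second half.

*Proof:* The first claim follows from $\nu=\nu'\asymp T^{1/3}$. For the second, take $k=T$ and $n=\lceil T^{1/3}\rceil$, and give the samples of round $t$ the labels $\{1,\dots,t\}$. Then $\tau_j=j$, and $\pi_{j,t}=(t-j+1)/t$ for $j\le t$.

For $t>T/2$, at least $n/2$ labels satisfy $n/2\le t-j+1\le n$. Each has $\pi_{j,t}\ge n/(2T)\ge1/(2n^2)$. The right side of (11) is thus at least $cLR^2/(nT)$. Fix a realization of the family by averaging. □

If only the final model matters, the answer has no exceptional schedules.

*Corollary 2 (Final Round):* Let $\sigma=0$. For every schedule, the minimax value of $\mathbb EF_T(\hat w_T)$ over arbitrary data is of order $LR^2/n_T^2$.

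*Proof:* For the upper bound, use (13) with $t_0=T$ and with $n_T$ in place of $\nu$. Condition (8) is verified as before. Take $\eta=1/(80L)$, output $x_T$, and apply (9). For the lower bound, repeat the derivation of (14) with $s=T$. □

### D. Stationary Data

*Theorem 4:* If $D_t=D$ and $\sigma\le LR\sqrt T$, then

$$\mathcal E^*_{\rm sta}\asymp\frac{LR^2}{T^2}+\frac{LR^2}{T\sqrt{S_T}}+\frac{\sigma R}{\sqrt T}. \tag{15}$$

Algorithm 1 attains this rate, and the lower bound holds for i.i.d. samples.

*Proof:* *1) Upper bound.* Put $M=\min\{T,\sqrt{S_T}\}$. In Theorem 2, $m_t\le CM$ for all $t\le T$, and $m_t\ge cM$ for $t>T/2$. Hence $\mathcal E\le C\big(R^2/(\eta MT)+\eta M\sigma^2\big)$. Take $\eta=\min\{1/(80L),\,R/(\sigma M\sqrt T)\}$.

*2) Lower bound.* Lemma 3 gives the third term. Lemma 2 with $k=1$, $n=T$ and every sample labeled gives the first. The second term exceeds the first only if $S_T<T^2$, which we now assume.

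Take $k=1$ and $n=\lceil\sqrt{S_T}/2\rceil$, so that $n\le T/2$ and $n^2\le S_T$. Label each sample independently with probability $1/S_T$. For $t>T/2$,

$$\Pr(t-n<\tau_1\le t)\ge\frac{nD}{S_T}\Big(1-\frac1{S_T}\Big)^{S_T}\ge\frac n{4T}.$$

On this event, $\min\{\pi_{1,t},n^{-2}\}\ge1/S_T$. Applying Lemma 2 conditionally on the labels gives

$$\mathbb EF_t(\hat w_t)\ge \frac{cLR^2\,n}{TS_T}\ge\frac{cLR^2}{2T\sqrt{S_T}} .$$

Average over $t$, and fix a realization of the family for which this bound on the average persists. The sample losses are then i.i.d. □

On an ideal channel, the full $T^{-2}$ rate is therefore available exactly when $D$ is at least of order $T$. The faster fit also costs nothing in generalization on such a channel. Since $m_t\beta_t\asymp\min\{T,D\}$ for $t>T/2$, inequality (10) bounds the average population loss over these rounds by $CLR^2(T^{-2}+S_T^{-1})$. This is the optimal rate of [12].

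## V. Benchmarks and Design Consequences

### A. Comparison With Benchmarks

Running the usual accelerated method on the accumulated loss does not improve on FedSGD in the worst case. By the *standard Nesterov method*, we mean

$$x_t=w_t-\tfrac1L\nabla F_t(w_t),\qquad w_{t+1}=x_t+\tfrac{t-1}{t+2}(x_t-x_{t-1}).$$

*Proposition 1:* Let $\sigma=0$, let sensing have constant rate, and let $T$ be large. Both FedSGD with $\eta\le1/L$ and the standard Nesterov method, started at zero, have $\mathcal E\ge cLR^2/T$ on a one-dimensional instance. If $D=1$, the samples can be taken i.i.d.

*Proof:* Give the batch of one round $s\in(T/4,T/2]$ the loss $\frac L2(w-R)^2$, and give all other samples the loss zero. Then $F_t(w)=\frac L{2t}(w-R)^2$ for $t\ge s$. Under FedSGD, the distance to $R$ stays at least $R\prod_{t=s}^T(1-1/t)\ge R/4$.

For the Nesterov method, put $a_t=x_t/R-1$ and $d_t=a_t-a_{t-1}$. For $t\ge s$,

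$$d_t=-a_{t-1}/t+(1+O(1/T))\,d_{t-1}.$$

Hence the complex number $\zeta_t=a_t+\mathrm i\sqrt t\,d_t$ satisfies $\zeta_{s-1}=-1$ and

$$\zeta_t=e^{-\mathrm i/\sqrt t}\,(1+O(1/T))\,\zeta_{t-1}.$$

So $|\zeta_t|\asymp1$ up to round $T$, while its argument decreases by $\Theta(T^{-1/2})$ per round. It follows that $|a_t|\ge c$ in a constant fraction of the rounds in the second half. Since $|w_t-R|\ge|x_t-R|$, the bound holds for either output.

For $D=1$, give each sample the nonzero loss independently with probability $1/T$. The configuration above then occurs with probability at least $c$. □

### B. Choice of the Sensing Schedule

Theorem 3 reduces the comparison of schedules to a computation of coherence times. The following statements concern arbitrary data and an ideal channel.

- **Steady growth:** If $\delta_t\asymp\delta$ for $T/4<t\le T$, then $\nu\asymp\nu'\asymp\min\{T,\delta^{-1/3}\}$. The optimal loss is of order $LR^2(T^{-2}+\delta^{1/3}/T)$, so full acceleration requires $\delta=O(T^{-3})$.
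- **Periodic sensing:** If equal batches arrive every $P\le T/4$ rounds, then $\nu\asymp\nu'\asymp\min\{T^{1/3},\sqrt{T/P}\}$. The sensors can sleep for about $T^{1/3}$ rounds at a time without changing the rate.
- **Prescribed growth:** Let $\Lambda=\ln(S_{3T/4}/S_{T/2})$. If $\nu'\ge2$, covering the third quarter by windows of length $\nu'$ gives
$$\Lambda\le\Big\lceil\frac T{4\nu'}\Big\rceil\frac4{3\nu'^2}\le\frac T{\nu'^3}.$$
Thus no schedule that enlarges the dataset by a fixed factor in that quarter has a better rate than constant-rate sensing.

### C. Latency and Energy

Consider the cost model of [1] with constant-rate sensing, a fixed total sample size, and fixed CPU frequencies and channel gains. Latency and computation energy then scale linearly with $T$. Under channel inversion, the total transmit energy is proportional to $T/\sigma^2$.

In the range of Corollary 1, reaching $\mathcal E\le\epsilon$ requires $T$ of order $(LR^2/\epsilon)^{3/4}$ and $T/\sigma^2$ of order $R^2/\epsilon^2$, and these amounts suffice. FedSGD needs $T$ of order $LR^2/\epsilon$ even on an ideal channel. Algorithm 1 therefore reduces worst-case latency and computation energy by a factor of order $(LR^2/\epsilon)^{1/4}$, while its transmit energy is order-optimal within the protocol class.

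## VI. Conclusion

For smooth convex interpolating models, sensing during training leaves part of the acceleration intact. Under constant-rate sensing on an ideal channel, the optimal exponent of the average training loss is $4/3$ for arbitrary data and $3/2$ for one i.i.d. sample per round. Both are attained by limiting the memory of the momentum and overweighting the fresh batch. Our results are analytical worst-case bounds, and we have not optimized their constants. They do not cover multiple local steps or the bias caused by incomplete channel inversion.

## Appendix A: Proof of Lemma 1

The update gives

$$w-x=\frac vm,\qquad z-w=(m-1)(w-x),\qquad v'=(m-1)(w-x-\eta g).$$

Expanding the squares,

$$\begin{aligned}
\tfrac12\|z'-w^*\|^2+\tfrac\omega2\|v'\|^2={}&\tfrac12\|z-w^*\|^2+\tfrac\omega2\big(1-\tfrac1m\big)^2\|v\|^2-\eta\langle g,p\rangle\\
&+\tfrac{\eta^2}2\big(m^2+\omega(m-1)^2\big)\|g\|^2 .
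\end{aligned}\tag{16}$$

Here $\omega(1-1/m)^2\le\omega-1/m$. Since $A=m^2-m/4+\omega(m-1)^2$ and $m\ge1$, the last term is at most $\frac23\eta^2A\|g\|^2$.

Convexity and $H(w^*)=0$ give

$$\langle\nabla H(w),p\rangle\ge mH(w)+B\big(H(w)-H(x)\big)=\big(A+\tfrac m4\big)H(w)-BH(x). \tag{17}$$

Smoothness and $\nabla H(w)=g-e$ give

$$H(x')\le H(w)-\eta(1-\eta)\|g\|^2+\eta\langle e,g\rangle. \tag{18}$$

Substitute (17) into (16) and add $\eta A$ times (18). Because $\eta\le1/12$, the remaining terms that contain $g$ are at most

$$\eta^2A\big(-\tfrac14\|g\|^2+\langle e,g\rangle\big)\le\eta^2A\|e\|^2\le3\eta^2m^2\|e\|^2 .$$

This proves (7). □

## Appendix B: Proof of Theorem 1

*1) The potential.* We let the weight on the momentum fall when data arrive and recover afterwards. Define

$$\omega_0=2,\qquad\omega_t=\min\Big\{2,\ \omega_{t-1}+\frac14\Big(\frac1{m_t}-m_t\beta_t\Big)\Big\}.$$

Applying (8) to the rounds since $\omega$ last equaled 2 shows that $\omega_t\ge7/4$.

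Write $A_t=A(m_t,\omega_t)$ and $B_t=B(m_t,\omega_t)$. We have

$$(\omega_t-\omega_{t-1})(m_t-1)^2\le\frac{m_t-1}4\le\frac{m_{t-1}}4 .$$

Together with (6), this gives $B_t\le B_{t-1}+m_{t-1}/2\le A_{t-1}$. Define

$$\Phi_t=\tfrac12\|z_t-w^*\|^2+\tfrac{\omega_t}2\|z_t-x_t\|^2+\eta A_tF_t(x_t),$$

so that $\Phi_0\le R^2/2$.

*2) One round.* Apply Lemma 1 with $H=F_t$, $\omega=\omega_t$ and $e=\beta_t\nabla f_t(w)+\varepsilon_t$. Take the expectation over $\varepsilon_t$. Put $\phi=f_t(w)$ and $\kappa=\eta m_t\beta_t$. Condition (8) for a single round gives $\kappa\le1/40$. We bound the last three terms of (7) in turn.

By smoothness and (4), $f_t(x)\le2\phi+\|x-w\|^2\le2\phi+\|v\|^2$. Also $\eta B_t\delta_t\le\kappa/8$. Hence (1) gives

$$\eta B_tF_t(x)\le\eta A_{t-1}F_{t-1}(x)+\tfrac\kappa4\phi+\tfrac\kappa8\|v\|^2 .$$

By convexity, (4) and $B_t\|w-x\|\le3m_t\|v\|$,

$$-\eta\,\mathbb E\langle e,p\rangle\le-\kappa\phi+3\kappa\sqrt{2\phi}\,\|v\|\le-\tfrac\kappa2\phi+9\kappa\|v\|^2 .$$

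By (4) again,

$$3\eta^2m_t^2\,\mathbb E\|e\|^2\le6\kappa^2\phi+3\eta^2m_t^2\sigma^2 .$$

The coefficients of $\phi$ sum to $\kappa(6\kappa-\frac14)\le0$. Since $\eta\le1/80$, the total coefficient of $\|v\|^2$ is at most

$$\frac12\Big(\omega_t-\frac1{m_t}\Big)+10\kappa\le\frac12\Big(\omega_t-\frac1{m_t}+\frac{m_t\beta_t}4\Big)\le\frac{\omega_{t-1}}2 .$$

Therefore

$$\mathbb E\Phi_t+\tfrac{\eta m_t}4\,\mathbb EF_t(w_t)\le\mathbb E\Phi_{t-1}+3\eta^2m_t^2\sigma^2 .$$

Sum over $t$, multiply by $4/\eta$, and use $4A_T\ge3m_T^2$ to obtain (9). □

## Appendix C: Proof of Theorem 2

Set $m_0=\beta_0=1$. Then $m_t\le m_{t-1}+1/24$, the sequence $\beta_t$ is nonincreasing, and

$$m_t\beta_t=\beta_t+\frac{\min\{t,D\}}{24}\le\frac{25}{24}D. \tag{19}$$

Write $A_t=A(m_t,1)$ and $B_t=B(m_t,1)$. Apply Lemma 1 on each sample path with $\omega=1$ and $H_t=F_t+\beta_t\bar F$. The error is

$$e=\beta_t\big(\nabla f_t(w_t)-\nabla\bar F(w_t)\big)+\varepsilon_t .$$

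Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds. These rounds determine $x_{t-1}$, $w_t$ and $p$, so $\mathbb E_t\langle e,p\rangle=0$.

Independence and (4) give $\mathbb E_t\|e\|^2\le2\beta_t^2\bar F(w_t)/D+\sigma^2$. With (19) and $\eta\le1/80$, this yields

$$3\eta^2m_t^2\,\mathbb E_t\|e\|^2\le\tfrac18\eta m_t\beta_t\bar F(w_t)+3\eta^2m_t^2\sigma^2 .$$

Next, $B_t\delta_t=(2m_t-1)\beta_t/24\le m_{t-1}\beta_t/12$. By (6), we obtain both $B_t\le A_{t-1}$ and $B_t(\delta_t+\beta_t)\le A_{t-1}\beta_{t-1}$. Hence

$$\begin{aligned}
B_t\,\mathbb E_tH_t(x_{t-1})&=B_t(1-\delta_t)F_{t-1}(x_{t-1})+B_t(\delta_t+\beta_t)\bar F(x_{t-1})\\
&\le A_{t-1}H_{t-1}(x_{t-1}).
\end{aligned}$$

The potential $\Phi_t=\frac12\|z_t-w^*\|^2+\frac12\|z_t-x_t\|^2+\eta A_tH_t(x_t)$ therefore satisfies

$$\mathbb E\Phi_t+\frac{\eta m_t}4\,\mathbb E\Big[F_t(w_t)+\frac{\beta_t}2\bar F(w_t)\Big]\le\mathbb E\Phi_{t-1}+3\eta^2m_t^2\sigma^2 .$$

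Since $\bar F(0)\le R^2/2$, we have $\Phi_0\le\frac34R^2$. Summing over $t$ proves (10). □

## Appendix D: Proof of Lemma 2

We take $L=R=1$. The general case follows on replacing $\ell_J(w)$ by $LR^2\ell_J(w/R)$.

*1) The losses.* Let $u_{j,r}$, for $1\le j\le k$ and $0\le r\le n$, be a uniformly random orthonormal family in $\mathbb R^q$. Put $\xi_{j,r}=\langle u_{j,r},w\rangle$, $a=1/\sqrt{2k}$ and $\gamma=a/(12n^{3/2})$. Define the residuals

$$\begin{aligned}
\rho_{j,0}&=a-\xi_{j,0},\\
\rho_{j,1}&=n^{-1/2}\xi_{j,0}-\xi_{j,1}-2\gamma,\\
\rho_{j,r}&=\xi_{j,r-1}-\xi_{j,r}-2\gamma,\qquad 2\le r\le n .
\end{aligned}$$

Let $\rho_J(w)$ be the vector that contains every $\rho_{j,r}$ with $r\ge1$, together with $\rho_{j,0}$ for $j\in J$. In the coordinates $\xi$, each row and column of its linear part has absolute sum at most 2. That linear part thus has operator norm at most 2.

Let $h_J(w)=\chi(\|(\rho_J(w))_+\|)$, where $\chi(s)=s^2/2$ for $s\le1$ and $\chi(s)=s-1/2$ otherwise. The map $y\mapsto\chi(\|y_+\|)$ is the Moreau envelope of the distance to the negative orthant. Hence $h_J$ is convex and 2-Lipschitz, with a 4-Lipschitz gradient. It vanishes at the unit vector

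$$w^*=a\sum_{j=1}^k\Big(u_{j,0}+n^{-1/2}\sum_{r=1}^nu_{j,r}\Big),$$

so $h_J(w)\le2\|w\|+2$.

We mask distant points with a radial function, which is a standard device. Put $V(w)=3\|w\|-4$. Let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Define

$$\ell_J=\tfrac1{17}\big(h_J+\psi(V-h_J)\big).$$

The map $(h,V)\mapsto h+\psi(V-h)$ is convex and nondecreasing in each argument, so $\ell_J$ is convex. Also $\ell_J\ge h_J/17$, with equality on the unit ball. In particular, $\ell_J\ge0$ and $\ell_J(w^*)=0$.

Outside the unit ball, $\nabla^2V\preceq3I$, and almost everywhere

$$17\nabla^2\ell_J=(1-\psi')\nabla^2h_J+\psi'\nabla^2V+\psi''\,(\nabla V-\nabla h_J)(\nabla V-\nabla h_J)^{\mathsf T}\preceq\Big(4+\frac{25}2\Big)I .$$

Thus Assumption 1 holds. For $\|w\|\ge7$, we have $V-h_J\ge1$, so $\ell_J=V/17$ there, whatever the vectors $u_{j,r}$ are.

*2) Each chain is discovered at most one link per round.* Consider a *censored run*, in which the answers of round $t$ are computed after deleting all residuals $\rho_{j,r}$ with $r>t-\tau_j$. Condition on the channel noise and on the randomness of the protocol. In the censored run, $\hat w_t$ and $w_{t+1}$ are then functions of

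$$\mathcal U_t=\{u_{j,r}:\ r\le t-\tau_j\},$$

and $w_1$ is a constant, consistent with $\mathcal U_0=\emptyset$.

Given $\mathcal U_t$, each remaining $u_{j,r}$ is uniform on the unit sphere of a subspace of dimension at least $q-k(n+1)$. By Chebyshev's inequality, its inner product with a given vector of norm at most 7 has magnitude at least $\gamma$ with probability at most

$$\frac{49}{\gamma^2\,(q-k(n+1))}.$$

Take $q\ge k(n+1)(1+196T/\gamma^2)$. A union bound over $2T$ points and $k(n+1)$ directions shows that the following event has probability at least $1/2$:

> For every $t$, whenever $\hat w_t$ or $w_{t+1}$ has norm at most 7, it satisfies $|\xi_{j,r}|<\gamma$ for all $j$ and all $r>t-\tau_j$.

On this event, the censored and true runs coincide, by induction on $t$. If $\|w_t\|>7$, both runs receive the value and gradient of $V/17$. Suppose instead that $\|w_t\|\le7$. A deleted residual with $r\ge1$ involves two coordinates whose indices are at least $t-\tau_j$. Both are smaller than $\gamma$ in magnitude, so the residual is negative and affects neither values nor gradients. A deleted residual with $r=0$ has $t<\tau_j$, so it occurs in no sensed sample.

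*3) An undiscovered chain causes loss.* Work on the same event. If $\|\hat w_t\|>7$, then $F_t(\hat w_t)\ge1$ and (11) holds. Otherwise, consider a label $j$ with $t<\tau_j+n$, for which $|\xi_{j,n}|<\gamma$ at $\hat w_t$. There are two cases.

- If $\xi_{j,0}\le a/2$, then $\frac12(\rho_{j,0})_+^2\ge a^2/32$. This residual occurs in a fraction $\pi_{j,t}$ of the samples.
- If $\xi_{j,0}>a/2$, then telescoping gives
$$\sum_{r=1}^n\rho_{j,r}\ge\frac a{2\sqrt n}-3n\gamma=\frac a{4\sqrt n}.$$
By the Cauchy–Schwarz inequality, $\frac12\sum_{r\ge1}(\rho_{j,r})_+^2\ge a^2/(32n^2)$. These residuals occur in every sample.

For any one sample, these lower bounds sum over $j$ to at most $ka^2/32<1/2$. Since $\chi(s)\ge\min\{s^2/2,\,1/2\}$, their sum is also a lower bound on $h_{J_i}(\hat w_t)$. Averaging over the samples gives

$$F_t(\hat w_t)\ge\frac{a^2}{17\cdot32}\sum_{j:\ t<\tau_j+n}\min\{\pi_{j,t},\,n^{-2}\},$$

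which is (11). □
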